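# Training Time of Neural Nets Beyond the Kernel Regime: The Effect of Activations and Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

On low-dimensional data, the tangent kernel of a smooth activation such as tanh has exponentially small eigenvalues, while that of ReLU does not. This suggests that smooth activations train slowly. But on such data the kernel analysis of gradient descent requires exponentially large width and exponentially small steps. It leaves open whether feature learning, or a higher learning rate, removes the slowdown.

We study the actual nonlinear dynamics of 2-layer nets from standard random initialization. The answer depends on whether the steps are *stable*, meaning that they satisfy the usual sufficient-decrease condition.

- With stable steps, a piecewise smooth activation can be trained on all separated datasets at polynomial cost if and only if it has a kink. On an explicit set of $n$ labeled points in the plane, the cost for tanh, minimized over all widths and stable schedules, is $\exp(\Theta(n^{2/3}))$.
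- One large step removes the obstacle. With it, tanh nets fit arbitrary labels on well-spread inputs in any fixed dimension at polynomial cost. On the hard planar set, width $O(n\log^3 n)$ suffices.

We extend the lower bound to deep nets and to the tangent-kernel parametrization.

## 1 Introduction

Essentially every non-polynomial activation gives a universal approximator. A basic question is whether training is equally indifferent to the activation: does gradient descent fit any well-separated dataset with polynomially many neurons and steps?

Panigrahi, Shetty and Goyal (2020), henceforth PSG, approached this question through the gradient Gram matrix $G$ at initialization. For activations with a kink, such as ReLU and ELU, they showed that $\lambda_{\min}(G)$ is at least inverse polynomial. For tanh and swish on any $n$ inputs of dimension $d=O(\log^{0.75}n)$, they showed that $\lambda_{\min}(G)\le\exp(-\Omega(n^{1/(2d)}))$.

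**From eigenvalues to training time.** The theorem that converts this spectrum into slow training assumes width at least $\lambda_{\min}(G)^{-4}$ and step size at most $\lambda_{\min}(G)$. At polynomial width, $G$ can change by far more than its smallest eigenvalue. Moreover, the general bound on the distance traveled in time $T$ is $O(\sqrt T)$. It allows the weights to become polynomially large in polynomial time, and tanh neurons with such weights act as threshold gates, whose Gram matrix is well conditioned. So the initial spectrum does not decide the question. PSG list higher learning rates and smaller networks as open problems.

**Our results in brief.**

- *Feature learning does not rescue stable training.* Until a stable run beats the zero predictor, its parameters move only $O(\sqrt{\log T})$ in time $T$, whatever the width. This gives exponential lower bounds for analytic activations, a sharp exponent for tanh, and a characterization of the activations that train at polynomial cost (Theorems 4.2 and 4.4).
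- *A large learning rate does rescue it.* A fixed schedule with one large step trains tanh at polynomial cost, although the initial Gram matrix is exponentially ill conditioned (Theorem 4.5). Thus, for the same data, network and initialization, giving up stability yields an exponential speedup.

The lower bounds concern exact gradients and make no assumption that the trajectory stays bounded.

## 2 Preliminaries

The inputs are $x_1,\dots,x_n\in\mathbb S^{d-1}$, with $n,d\ge2$. They are *$\delta$-separated* if $\|(I-x_ix_i^T)x_j\|\ge\delta$ for $i\ne j$. We write $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and identify a function with its vector of values on the inputs. The labels satisfy $\|y\|_n\le1$ and are fixed before initialization. The network and its loss are
$$F(x;\theta)=\sum_{k=1}^m a_k\,\phi(w_k^Tx),\qquad \mathcal L(\theta)=\tfrac12\|F-y\|_n^2,\qquad\theta=(a,W).$$
The zero predictor has loss $\mathcal L_\varnothing=\frac12\|y\|_n^2$.

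Unless stated otherwise, $w_k\sim\mathcal N(0,I_d)$ and $a_k\sim\mathcal N(0,1/m)$ are independent, and both layers are trained. This is the fan-in initialization, up to the scale of the first layer.

**Stable runs.** Gradient descent is $\theta^{(t+1)}=\theta^{(t)}-\eta_t\nabla_t$, where $\nabla_t=\nabla\mathcal L(\theta^{(t)})$. The step sizes $\eta_t>0$ may be chosen adaptively. We write
$$\mathcal L_t=\mathcal L(\theta^{(t)}),\qquad r^{(t)}=F(\cdot\,;\theta^{(t)})-y,\qquad T_t=\sum_{j<t}\eta_j,$$
and call $T_t$ the *time*. Fix any constant $\kappa\in(0,1/4]$. Step $t$ is *stable* if it satisfies Armijo's condition
$$\mathcal L_{t+1}\le\mathcal L_t-\kappa\eta_t\|\nabla_t\|^2.\tag{1}$$
A *stable run* consists of stable steps with $\eta_t\le\bar\eta$. We take $\bar\eta=1$ unless stated otherwise. This cap is generous, since the usual step size for this network is of order $1/m$. The *cost* of $t$ steps is $mt$.

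**Activations.** We call $\phi$ *regular* if it is continuous and, outside a finite set, infinitely differentiable with each derivative of positive order bounded. A regular $\phi$ is *smooth* if it is $C^\infty$, and otherwise it *has a kink*. At a kink, the algorithm uses either one-sided derivative. ReLU, leaky ReLU, ELU and SELU have kinks.

We call $\phi$ *analytic* if it extends holomorphically to a strip around $\mathbb R$ on which $\phi'$ is bounded. Such activations are smooth. Examples are tanh, sigmoid, swish, softplus and GELU. Define
$$\operatorname{err}_N(R)=\min_{\deg q<N}\ \max_{|z|\le R}|\phi(z)-q(z)|.$$

**Oscillating labels.** The labels have *order $N$* if $\langle y,q\rangle_n=0$ for every polynomial $q$ of degree less than $N$.

The *polygon dataset* has $n=2N$ points on $\mathbb S^1$, with $N$ odd. The points at angles $2\pi j/N$ have label $+1$, and those at angles $2\pi j/N+\pi/(2N)$ have label $-1$. A polynomial of degree less than $N$ has the same mean on both polygons, so the labels have order $N$. The $n$ lines spanned by the inputs are equally spaced, so $\delta=\sin(\pi/n)$.

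**Constants.** Fix any failure probability $p\in(0,1)$. Positive constants $c,C$ may depend on $p,\kappa,\phi$, and on $d$ when $d$ is said to be fixed.

## 3 Review of Relevant Prior Work

Convergence proofs based on the tangent kernel (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019; Oymak and Soltanolkotabi, 2019; Nguyen, 2021; Razborov, 2022) need a well-conditioned Gram matrix at initialization. They give no polynomial guarantee for shallow tanh nets in fixed dimension. PSG recover good conditioning for tanh when the data are smoothed and of dimension $n^{\Omega(1)}$, or when the depth is $\Theta(\log(1/\delta))$.

Slow learning of oscillating targets is known as spectral bias (Rahaman et al., 2019). It has been analyzed in the kernel regime (Basri et al., 2019), for trajectories assumed to be bounded (Luo et al., 2019), and for shallow ReLU nets of finite width (Zhang et al., 2023).

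The closest lower-bound method is that of Wojtowytsch and E (2020), developed further by Na and Yang (2025). They combine an approximation barrier with $O(\sqrt T)$ growth of the parameters, and obtain power-law lower bounds on the population risk. Our argument has the same outline. The improvement to $O(\sqrt{\log T})$ is what produces exponential time in fixed dimension.

The exponential bounds of Shamir (2018) and Vempala and Wilmes (2019) assume inexact gradients and do not single out smooth activations. Shamir (2019) treats exact gradients for scalar linear nets, with a bound exponential in the depth.

Practical training often violates (1) (Cohen et al., 2021). Large steps give polynomial speedups for convex problems (Altschuler and Parrilo, 2023; Wu et al., 2024). A single large step has been used in high dimension for memorization (Daniely, 2020) and for feature learning (Ba et al., 2022; Damian et al., 2022). We borrow that device and use it to saturate the neurons.

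## 4 Main Results

### 4.1 Activations with a kink

We first record the baseline. Its proof adapts arguments of Nguyen (2021) and PSG. Let
$$S(x,x')=\mathbb E_{w\sim\mathcal N(0,I_d)}\,\phi(w^Tx)\phi(w^Tx'),$$
and let $\lambda$ be the smallest eigenvalue of the matrix $(S(x_i,x_j)/n)_{i,j}$.

**Proposition 4.1.** *Let $\phi$ be regular, $m\ge C\lambda^{-2}$, and $\eta_t=\eta\le c/m$. With probability at least $1-p$, the run is stable and $\mathcal L_t\le Ce^{-c\lambda m\eta t}$ for all $t$. If $\phi$ has a kink and the inputs are $\delta$-separated, then $\lambda\ge c(\delta/n)^C$.*

### 4.2 Smooth activations

**Negative results.** The main lower bound holds for all stable schedules simultaneously.

**Theorem 4.2.** *Let $\phi$ be smooth and let $y$ have order $N$. Let $\bar\eta\ge1$, $T\ge\max(m,e^d)$ and $R=C\sqrt{\bar\eta\log T}$. Suppose that*
$$\sqrt m\,R\,\operatorname{err}_N(R)\le1/T.\tag{2}$$
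*Then, with probability at least $1-p$, every stable run satisfies*
$$\mathcal L_t\ge\mathcal L_\varnothing-1/T\qquad\text{whenever }T_t\le T.$$
*If $\phi$ is analytic, $N\ge C$ and $\bar\eta\le N^{1.9}$, then (2) holds for $T=\exp\big(c(N^2/\bar\eta)^{1/3}\big)$ and every $m\le T$.*

The proof also shows that any schedule with $\eta_t\le c/(mR^3)$ is automatically stable up to time $T$. Consider the polygon dataset with a suitable polynomial width and the constant step size $c/(mn)$. ReLU fits it in polynomially many steps. With the same hyperparameters, tanh, swish and GELU do essentially no better than the zero predictor for $\exp(cn^{2/3})$ steps.

Hard labels exist on every low-dimensional set of inputs. This turns the eigenvalue bound of PSG into a bound on training time, with a larger exponent.

**Corollary 4.3.** *Let $\phi$ be analytic, $n\ge C$ and $d\le c\log n/\log\log n$. Put $T=\exp(cn^{2/(3(d-1))})$. For any $n$ inputs there is a subspace of $\mathbb R^n$ of dimension at least $0.99n$ such that the conclusion of Theorem 4.2 holds for each label vector in it and each width $m\le T$.*

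Say that a dataset *can be trained stably at cost $X$* if, for some width $m$, with probability at least $1/2$ some stable run reaches $\mathcal L_t\le1/4$ with $mt\le X$.

**Theorem 4.4.**

1. *For tanh, the least cost at which the polygon dataset can be trained stably is $\exp(\Theta(n^{2/3}))$.*
2. *Let $\phi$ be regular. All $\delta$-separated datasets can be trained stably at cost $\mathrm{poly}(n,1/\delta)$ if and only if $\phi$ has a kink.*

**Positive results.** Let $\mu$ be the uniform distribution on $\mathbb S^{d-1}$. The inputs are *$\xi$-equidistributed* if
$$\Big|\frac1n\sum_if(x_i)-\int f\,d\mu\Big|\le\xi$$
for every even 1-Lipschitz function $f$. We need this only for a small constant $\xi$. For large $n$ it holds for the polygon inputs. It also holds with high probability for i.i.d. uniform inputs in fixed dimension, which are $n^{-O(1)}$-separated as well.

**Theorem 4.5.** *Fix $d$ and let $\phi=\tanh$. There are constants $\xi,\lambda_*>0$, with $\lambda_*$ depending only on $d$, such that the following holds. Let the inputs be $\delta$-separated and $\xi$-equidistributed, and let the labels be arbitrary. Suppose that*
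$$m\ge C(n^2/\delta)^{d+1},\qquad\text{or that}\quad d=2\ \text{ and }\ m\ge C\delta^{-1}\log^3(2/\delta).$$
*Take $\eta_0=1/(\lambda_*m)$ and $\eta_1=m^{7/4}$. With probability at least $1-p$, every continuation by stable steps satisfies*
$$\mathcal L_t\le m^6\exp\big(-2\kappa(T_t-T_2)/n^2\big)\qquad(t\ge2),$$
*and along such a continuation every step of size at most $m^{-9}$ is stable.*

Loss $\epsilon$ is therefore reached in $O(m^9n^2\log(m/\epsilon))$ steps, by a schedule that depends only on $m$ and $d$.

On the polygon inputs we may take $m=\Theta(n\log^3n)$. This is optimal up to logarithms, since fitting arbitrary labels requires $3m\ge n$. At this width, compare schedules on the polygon dataset with the common cap $\bar\eta=m^{7/4}$. By Theorem 4.2, those that always satisfy (1) need time $\exp(\Omega(n^{1/15}))$ to reach loss $1/4$. The schedule of Theorem 4.5 needs time $O(n^2\log n)$. So a fast schedule under this cap must violate (1).

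## 5 Extensions

**Logistic loss.** Theorem 4.2 holds for the logistic loss with $\pm1$ labels and $\mathcal L_\varnothing=\log2$. Its proof uses only nonnegativity, convexity in $F$, a bounded initial loss, and the inequality $\mathcal L\ge\mathcal L_\varnothing-|\langle F,y\rangle_n|$.

**Depth.** Let $h^0=x$, let $h^l=\tanh(W^lh^{l-1}+b^l)\in\mathbb R^m$ for $l\le D$, and let $F=a^Th^D$. The entries of $W^1$ are $\mathcal N(0,1)$, the other weights are $\mathcal N(0,1/m)$, and the initial biases are any fixed numbers. All parameters are trained.

**Theorem 5.1.** *Consider the polygon dataset. Suppose that $\Lambda\ge\log(2m)$ and*
$$N\ge\sqrt m\,\Lambda\,\big(C+C\sqrt{\Lambda/D}\big)^D.$$
*With probability at least $1-p$, every stable run has $\mathcal L_t\ge\frac12-e^{-\Lambda}$ whenever $T_t\le e^\Lambda$.*

For widths $m\le n^{1.99}$, the time is thus $\exp(n^{\Omega(1)})$ at constant depth, and superpolynomial at depth $o(\log(1/\delta))$. At these widths, the logarithmic depth used by PSG is necessary for fast stable training.

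**The DZPS parametrization.** PSG mainly use the parametrization of Du et al. (2019): $F=m^{-1/2}\sum_ka_k\phi(w_k^Tx)$ with $a_k\sim\mathcal N(0,1)$ and the output layer frozen. We treat it for first-layer weights of bounded support, as in uniform and truncated normal initialization. Here the labels may also contain an easy component.

**Theorem 5.2.** *Fix $d$, and let $\phi$ be analytic with $\phi(0)=0$. Use the DZPS parametrization, with the output layer frozen or trained. Draw the $w_k$ i.i.d. from a density on $Q=[-1,1]^d$ that is bounded below by a constant. Let $y=y'+y''$, where $y''$ has order $N$ and $y'=\int\phi(w^T\cdot)\,d\nu(w)$ for a signed measure $\nu$ on $Q$ of total variation at most 1.*

*If $C\le\Lambda\le cN$ and $\Lambda^C\le m\le e^\Lambda$, then with probability at least $1-p$ every stable run has*
$$\mathcal L_t\ge\tfrac12\|y''\|_n^2-e^{-\Lambda}\qquad\text{whenever }T_t\le e^\Lambda.$$

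In particular, the time is $\exp(N^{\Omega(1)})$ at every polynomial width $m\ge N$.

## 6 Proof Sketch

**Stable runs are confined.** Consider gradient flow while the excess $\Delta=\mathcal L-\mathcal L_\varnothing$ is nonnegative. The loss is convex in $a$, so $\frac d{dt}\|a\|^2\le-2\Delta$. Hence $\int\Delta\,dt\le\|a^{(0)}\|^2/2$, which is $O(1)$ at every width. Since $\|\dot\theta\|^2=-\dot\Delta$, integration by parts gives $\int(1+t)\|\dot\theta\|^2dt=O(1)$. By Cauchy–Schwarz, the path has length $O(\sqrt{\log T})$.

An analytic neuron with weights of norm $R$ has correlation $e^{-\Omega(N/R)}$ with labels of order $N$. So the loss cannot fall $1/T$ below $\mathcal L_\varnothing$ until $\log T\gtrsim N/\sqrt{\log T}$. This gives the exponent $2/3$.

**One large step.** The large step sends neuron $k$ far out in the direction $\pm h(w_k)$, where $h(w)=\frac1n\sum_ir_i\tanh'(w^Tx_i)x_i$. The neuron then acts as a threshold gate. The danger is that these directions lie in a narrow cone, so that the gates cannot distinguish the inputs.

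The first step prevents this. It removes the linear part of the residual, which forces each function $h(w)^Tx_i$ to change sign. The randomness of the initial output keeps these sign changes apart along a fixed family of curves. For every $i$ we then find two neurons whose outputs, up to a global sign, differ only on $x_i$. These neurons are so saturated that they barely move afterwards. They give a Polyak–Łojasiewicz inequality whatever the other neurons do.

## 7 Conclusion

Under stable steps, a kink determines whether training has polynomial worst-case cost. For tanh on well-spread inputs, one large step removes the slowdown.

Several cases remain open. The lower bounds need labels orthogonal to low-degree polynomials, apart from the easy component in Theorem 5.2, and we do not know whether stable training is slow for random labels. Theorem 5.2 does not cover untruncated Gaussian first-layer weights. Theorem 4.5 does not cover all separated inputs, and its step count is a large polynomial. It would also be interesting to know whether the noise of stochastic gradient descent can replace the large step.

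## A Preliminary Facts

Each proof intersects a bounded number of events, and constants are chosen so that their failure probabilities sum to at most $p$. Under fan-in initialization, $\mathbb E\|a^{(0)}\|^2=1$ and $\mathbb E\mathcal L_0\le C$. By Markov's inequality we may therefore assume
$$\|a^{(0)}\|\le C,\qquad\mathcal L_0\le C.\tag{3}$$

**Fact A.1** (DeVore and Lorentz, 1993; Trefethen, 2013).

1. (Jackson.) For $N>s\ge1$, $\operatorname{err}_N(R)\le C_s(R/N)^s\sup|\phi^{(s)}|$.
2. (Bernstein.) For analytic $\phi$ and $R\ge1$, $\operatorname{err}_N(R)\le CR^2e^{-cN/R}$. The same holds for each fixed derivative of $\phi$.
3. (Markov.) A polynomial $q$ of degree at most $K$ satisfies $\sup|q'|\le K^2\sup|q|$ on any interval of length at least 2.

Part 2 is Theorem 8.2 of Trefethen (2013), applied to the Bernstein ellipse of $[-R,R]$ with parameter $1+c/R$. This ellipse lies in the strip, and $|\phi|\le CR$ on it.

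**Lemma A.2.** *If step $t$ is stable and $\|\nabla_t\|\ge\beta\|r^{(t)}\|_n$, then $\mathcal L_{t+1}\le e^{-2\kappa\beta^2\eta_t}\mathcal L_t$ and*
$$\|r^{(t)}\|_n-\|r^{(t+1)}\|_n\ge\kappa\beta\,\eta_t\|\nabla_t\|\ge\kappa\beta^2\eta_t\|r^{(t)}\|_n.$$

*Proof.* The first claim is immediate from (1). For the second, combine (1) with $\mathcal L_t-\mathcal L_{t+1}\le\|r^{(t)}\|_n(\|r^{(t)}\|_n-\|r^{(t+1)}\|_n)$. ∎

## B Lower Bound on Training Time for Smooth Activations

### B.1 Confinement

Let $P_\tau=\sum_{t<\tau}\eta_t\|\nabla_t\|$ be the path length. Summing (1) shows that every stable run satisfies
$$\sum_t\|\theta^{(t+1)}-\theta^{(t)}\|^2\le\bar\eta\mathcal L_0/\kappa.\tag{4}$$

The next lemma needs no convexity. Related square-root-logarithmic bounds for quadratics appear in Gupta et al. (2021).

**Lemma B.1.** *In a stable run, suppose that $\Delta_t:=\mathcal L_t-b\ge0$ for all $t\le\tau$, for some number $b$. Then*
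$$P_\tau^2\le\kappa^{-1}\log(1+T_\tau)\Big(\Delta_0+\sum_{t<\tau}\eta_t\Delta_t\Big).$$

*Proof.* By Cauchy–Schwarz and (1),
$$P_\tau^2\le\Big(\sum_{t<\tau}\frac{\eta_t}{1+T_{t+1}}\Big)\cdot\frac1\kappa\sum_{t<\tau}(1+T_{t+1})(\Delta_t-\Delta_{t+1}).$$
The first sum is at most $\int_0^{T_\tau}du/(1+u)$. The second equals $\Delta_0+\sum_{t<\tau}\eta_t\Delta_t-(1+T_\tau)\Delta_\tau$. ∎

We bound the last factor using the norm of the output layer, a standard potential for homogeneous models (see, e.g., Lyu and Li, 2020).

**Lemma B.2.** *Let $F=a^Th(x;W)$ for any feature map $h$, with $a$ among the trained parameters. Assume (3), and let $T\ge2$. If a stable run has $T_\tau\le T$ and $\mathcal L_t\ge\mathcal L_\varnothing-1/T$ for all $t<\tau$, then*
$$\|\theta^{(\tau)}-\theta^{(0)}\|\le C\sqrt{\bar\eta\log T}.$$

*Proof.* Assume $\tau\ge1$, and put $\Delta_t=\mathcal L_t-\mathcal L_\varnothing+1/T$. For fixed $W$, the loss is convex in $a$ and equals $\mathcal L_\varnothing$ at $a=0$. Hence $\langle\nabla_a\mathcal L(\theta^{(t)}),a^{(t)}\rangle\ge\Delta_t-1/T$, and
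$$\|a^{(t+1)}\|^2\le\|a^{(t)}\|^2-2\eta_t(\Delta_t-1/T)+\|a^{(t+1)}-a^{(t)}\|^2.$$
Summing and using (3) and (4) gives $\sum_{t<\tau-1}\eta_t\Delta_t\le C\bar\eta$. Lemma B.1 now gives $P_{\tau-1}\le C\sqrt{\bar\eta\log T}$. By (4), the last step has length at most $C\sqrt{\bar\eta}$. ∎

### B.2 Proof of Theorem 4.2

By Gaussian concentration and a union bound, we may assume both (3) and
$$\max_k\|w_k^{(0)}\|\le\sqrt d+C\sqrt{\log2m}\le C\sqrt{\log T}.$$

We use induction on $\tau$. Suppose that $T_\tau\le T$ and that the conclusion holds for all $t<\tau$. If the constant in $R$ is large enough, Lemma B.2 gives
$$\|a^{(\tau)}\|\le R,\qquad\max_k\|w^{(\tau)}_k\|\le R.\tag{5}$$
Let $q$ attain $\operatorname{err}_N(R)$. Each $q(w_k^Tx)$ is a polynomial in $x$ of degree less than $N$, so it is orthogonal to $y$. At $\theta^{(\tau)}$ we therefore have
$$|\langle F,y\rangle_n|\le\sum_k|a_k|\operatorname{err}_N(R)\le\sqrt m\,R\operatorname{err}_N(R)\le1/T.$$
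Since $\mathcal L=\mathcal L_\varnothing-\langle F,y\rangle_n+\frac12\|F\|_n^2$, the conclusion holds at $\tau$.

For analytic $\phi$, put $\Lambda=\log T=c_1(N^2/\bar\eta)^{1/3}$. For small enough $c_1$, Fact A.1 gives $\operatorname{err}_N(R)\le CR^2e^{-3\Lambda}$. Also $m\le e^\Lambda$, $R\le CN$ and $\Lambda\ge c_1N^{1/30}$. So (2) holds for large $N$.

Finally, we check that small steps are stable. On the convex set given by (5) with $2R$ in place of $R$,
$$|F|\le C\sqrt mR^2,\qquad\|\nabla_\theta F\|\le C\sqrt mR,\qquad\|\nabla_\theta^2F\|\le CR.$$
Thus $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|$ are at most $CmR^3$ there. A step of size at most $c/(mR^3)$ from a point satisfying (5) stays in this set, and it satisfies (1) by Taylor's theorem. Stability therefore follows within the same induction. ∎

**Proof of Corollary 4.3.** On the sphere, each polynomial of degree less than $N$ equals $q_1+x_dq_2$, where $q_1,q_2$ have degree less than $N$ in the other $d-1$ coordinates. These functions span at most $2N^{d-1}$ dimensions. Take $N=\lfloor(n/200)^{1/(d-1)}\rfloor$. The labels of order $N$ then form a subspace of dimension at least $0.99n$. The bound on $d$ ensures $N\ge C$ and $d\le cN^{2/3}$, so Theorem 4.2 applies. ∎

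### B.3 Proof of Theorem 5.1

Let $\omega_1=\|W^1\|/\sqrt m$ and $\omega_l=\|W^l\|$ for $l\ge2$, in operator norm. Initially $\mathbb E\omega_l\le3$, so we may assume (3) and $\sum_l\omega_l\le CD$.

Argue by induction as above, with $T=e^\Lambda$. By Lemma B.2, the point $\theta^{(\tau)}$ satisfies $\|a\|\le C\sqrt\Lambda$ and $\sum_l\omega_l\le CD+C\sqrt{D\Lambda}$. By the AM–GM inequality,
$$\Pi:=\prod_l2(1+\omega_l)\le\big(C'+C'\sqrt{\Lambda/D}\big)^D.$$

Put $x(z)=(\cos z,\sin z)$ and $s=1/(4\sqrt m\,\Pi)$. If $|\operatorname{Im}z|\le s$, then $\|\operatorname{Im}x(z)\|\le2s$. On the strip of half-width $\pi/4$ we have $|\tanh|\le1$ and $|\tanh'|\le2$, so tanh at most doubles imaginary parts there. By induction over layers, the imaginary part of each preactivation vector has norm at most $2s\sqrt m\,\Pi=1/2$.

Hence $F(x(z))$ is holomorphic and bounded by $C\sqrt{m\Lambda}$ for $|\operatorname{Im}z|\le s$. Its $k$-th Fourier coefficient is at most $C\sqrt{m\Lambda}\,e^{-s|k|}$. Only nonzero multiples of $N$ contribute to $\langle F,y\rangle_n$. The hypothesis makes $sN/\Lambda$ larger than any prescribed constant, so $|\langle F,y\rangle_n|\le e^{-\Lambda}$. This completes the induction. ∎

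## C Matching Upper Bounds

### C.1 Proof of Proposition 4.1

**Convergence.** Define $\Phi_t:\mathbb R^m\to(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$ by $\Phi_ta=F(\cdot\,;a,W^{(t)})$. Put $K_t=\Phi_t\Phi_t^*$ and $\widehat S=K_0/m$. By independence of the neurons,
$$\mathbb E\,\big\|\widehat S-(S(x_i,x_j)/n)_{i,j}\big\|_F^2\le C/m.\tag{6}$$
We may thus assume (3) and $\frac\lambda2I\preceq\widehat S\preceq CI$. Since $\lambda\le C$, the width condition makes $m\lambda$ larger than any prescribed constant.

Suppose that $P_t\le1$ and $\mathcal L_t\le\mathcal L_0$. As $\phi$ is Lipschitz, $\|\Phi_t-\Phi_0\|\le C$. Therefore $\frac{m\lambda}4I\preceq K_t\preceq\eta^{-1}I$. Writing $r=r^{(t)}$, we have
$$r^{(t+1)}=(I-\eta K_t)r+(\Phi_{t+1}-\Phi_t)a^{(t+1)}.$$
Here $\|a^{(t+1)}\|\le C$ and $\|\nabla_W\mathcal L\|\le C\|r\|_n$, so the last term has norm at most $C\eta\|r\|_n$. It follows that
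$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac\eta2\langle r,K_tr\rangle_n+C\eta\|r\|_n^2,\qquad0\le\|\nabla_t\|^2-\langle r,K_tr\rangle_n\le C\|r\|_n^2.$$
Since $m\lambda$ is large, (1) holds with $\kappa=1/4$. Lemma A.2 with $\beta=\sqrt{m\lambda}/2$ gives the claimed rate. It also gives $P_{t+1}\le C/\sqrt{m\lambda}\le1$, which closes the induction.

**The eigenvalue.** Let $c_l$ be the normalized Hermite coefficients of $\phi$, so that $S(x,x')=\sum_lc_l^2(x^Tx')^l$. Put $k=\lceil2\delta^{-2}\log2n\rceil$. For $l\ge k$ and $i\ne j$ we have $|x_i^Tx_j|^l\le1/(2n)$. Each matrix $((x_i^Tx_j)^l)_{i,j}$ is positive semidefinite, so Gershgorin's theorem gives
$$2n\lambda\ge\sum_{l\ge k}c_l^2=\|\phi-q\|_\gamma^2.$$
Here $q$ is the Hermite truncation of degree less than $k$, and $\|\cdot\|_\gamma$ is the Gaussian $L^2$ norm.

Near a kink $z_0$, write $\phi(z)=J(z-z_0)_+^j+\psi(z)$, where $J\ne0$, $j\ge1$ and $\psi^{(j)}$ is Lipschitz. The Hermite expansion gives $\|q^{(i)}\|_\gamma\le Ck^{i/2}$. By the one-dimensional Sobolev inequality, $|q^{(j+1)}|\le Ck^{(j+2)/2}$ near $z_0$.

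Take the forward difference of $\phi-q$ of order $j+1$ and spacing $u$, at a point $z\in[z_0-(j+\frac12)u,\ z_0-ju]$. Only its last node lies to the right of $z_0$. Its absolute value is therefore at least
$$|J|(u/2)^j-Ck^{(j+2)/2}u^{j+1}.$$
For $u=ck^{-(j+2)/2}$ this is at least $cu^j$. Squaring and integrating over $z$ gives $\|\phi-q\|_\gamma^2\ge cu^{2j+1}$. Hence $\lambda\ge c(\delta/n)^C$. ∎

### C.2 Proof of Theorem 4.4

On the polygon dataset, $\mathcal L_\varnothing=1/2$. Cost at most $T$ implies $m\le T$ and $T_t\le T$. So Theorem 4.2 with $p=1/4$ gives the lower bound in part 1.

For any smooth $\phi$ and any fixed integer $j\ge1$, Jackson's bound with $s=2j$ verifies (2) for $T=N^j$ and large $N$. This excludes polynomial cost. Together with Proposition 4.1, it proves part 2.

For the upper bound in part 1, it suffices by Proposition 4.1 to show that $\lambda\ge e^{-Cn^{2/3}}$. Since tanh is odd, changing the signs of inputs preserves $\lambda$. We may therefore place the inputs at angles $t_j=\pi j/n$ for $0\le j<n$.

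Let $b_k(\rho)$ be the $k$-th complex Fourier coefficient of $t\mapsto\tanh(\rho\cos t)$. Then
$$S(x_i,x_j)=\sum_{k\text{ odd}}\mathbb E\big[b_k(\|w\|)^2\big]\,e^{\mathrm ik(t_i-t_j)}.$$
The vectors $(e^{\mathrm ikt_j})_j$ for $k=1,3,\dots,2n-1$ form an orthonormal basis. So $\lambda$ is at least the minimum of $\mathbb E\,b_k(\|w\|)^2$ over these $k$.

We use the expansion $\tanh z=\sum_{l\ge0}2z/(z^2+p_l^2)$, where $p_l=(l+\frac12)\pi$. Define $s_l>0$ by $p_l=\rho\sinh s_l$. Summing a geometric series gives
$$\frac{2\rho\cos t}{\rho^2\cos^2t+p_l^2}=\frac4{\sqrt{\rho^2+p_l^2}}\sum_{k\ge1\text{ odd}}(-1)^{(k-1)/2}e^{-ks_l}\cos kt.$$
All $l$ contribute to $b_k$ with the same sign. Keeping only $l=0$ and using $s_0\le\pi/(2\rho)$,
$$|b_k(\rho)|\ge\frac{2e^{-\pi k/(2\rho)}}{\sqrt{\rho^2+\pi^2/4}}.$$
Finally, $\|w\|\in[n^{1/3},2n^{1/3}]$ with probability at least $\frac12e^{-n^{2/3}/2}$. This gives $\lambda\ge e^{-Cn^{2/3}}$. ∎

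## D One Large Step Helps for tanh

We prove Theorem 4.5. The constants below do not depend on $\xi$. We choose $\xi$ small after them, and the constant in the width condition last. In particular $m$ is large. Also $m\ge n$, because $n\le\pi/\delta$ when $d=2$.

### D.1 The first step

View $S$ as an integral operator on $L^2(\mu)$. It is compact, and
$$\langle f,Sf\rangle_\mu=\mathbb E_w\Big(\int f(x)\tanh(w^Tx)\,d\mu(x)\Big)^2.\tag{7}$$
By the Funk–Hecke theorem, $S$ acts as a scalar on each space of spherical harmonics. Let $\lambda_*$ be its eigenvalue on linear functions. It is positive by (7).

With $\widehat S$ as in Appendix C, define
$$\tilde r=(I-\widehat S/\lambda_*)\,r^{(0)},\qquad h(w)=\frac1n\sum_i\tilde r_i\tanh'(w^Tx_i)\,x_i.$$
On (3), $\|\tilde r\|_n\le M$ for a constant $M\ge1$. So $h$ is bounded by $M$ and is $M$-Lipschitz.

The first step changes each $a_k$ by $O(1/m)$, and it changes $W$ by $O(1/m)$ in Frobenius norm. The residual at $(a^{(1)},W^{(0)})$ is exactly $\tilde r$, so $\|r^{(1)}-\tilde r\|_n\le C/m$. Consequently,
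$$w_k^{(2)}=w_k^{(1)}-m^{7/4}a_k^{(1)}\big(h(w_k^{(0)})+O(1/m)\big).\tag{8}$$

The next lemma shows that $h$ retains some randomness. It uses the poles of tanh to prove linear independence, as in Fefferman (1994).

**Lemma D.1.** *Let $e_1,\dots,e_d$ be an orthonormal basis, let $u_1,\dots,u_d\in\mathbb R^d$ satisfy $\sum_l\|u_l\|^2=1$, and put $\psi(x)=\sum_l\tanh'(e_l^Tx)\,u_l^Tx$. Then*
$$\langle\psi,S(I-S/\lambda_*)^2\psi\rangle_\mu\ge c.$$

*Proof.* By compactness it suffices to exclude the value 0. That value would imply $\psi\in\ker S\oplus\ker(S-\lambda_*I)$.

If $f\in\ker S$, the integral in (7) vanishes for all $w$. Differentiating it at $w=e_l$ shows that $f\perp\psi$. Thus $\psi\in\ker(S-\lambda_*I)$. This eigenspace is a finite sum of spaces of spherical harmonics, so $\psi$ agrees with a polynomial on the sphere.

Fix $l$ and a unit vector $v\perp e_l$. The meromorphic function $z\mapsto\psi(e_l\cos z+v\sin z)$ agrees with a trigonometric polynomial on $\mathbb R$, so it has no poles. Choose $z$ with $\cos z=\mathrm i\pi/2$. Then $\sin z$ is real and nonzero, so all terms with index other than $l$ are regular at $z$. The factor $\tanh'(\cos z)$ has a pole there. Hence
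$$(\mathrm i\pi/2)\,u_l^Te_l+(\sin z)\,u_l^Tv=0,$$
and both inner products vanish. Since $v$ and $l$ are arbitrary, all $u_l$ are zero, a contradiction. ∎

By (6), we may assume that $\widehat S$ is within $\xi$ of its mean in operator norm. This event depends only on $W^{(0)}$. It has two consequences.

**(H1)** *Given $W^{(0)}$, for every orthonormal basis the vector $(h(e_1),\dots,h(e_d))$ is Gaussian with covariance at least $cI$. In particular, this holds for $h(w)$ at each unit vector $w$.*

Indeed, $\sum_lu_l^Th(e_l)=\langle\tilde r,\psi\rangle_n$ is affine in $a^{(0)}$, with variance $\langle\psi,\widehat S(I-\widehat S/\lambda_*)^2\psi\rangle_n$. Replacing $\widehat S$ by its mean changes this by $O(\xi)$. The result is a combination of empirical averages of
$$\psi(z_0)S(z_0,z_1)\cdots S(z_{j-1},z_j)\psi(z_j),\qquad 1\le j\le3.$$
Each variable occurs in two odd, bounded, Lipschitz factors. The product is thus even and Lipschitz in each variable, and replacing the empirical measure by $\mu$ costs $O(\xi)$. Now apply Lemma D.1.

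**(H2)** *On (3), $\|\int h(w)\,d\mu(w)\|\le C\xi$.*

Indeed, this integral is a constant multiple of $\frac1n\sum_i\tilde r_ix_i$. For $\ell(x)=u^Tx$ with $\|u\|=1$, the same two replacements give $\|\widehat S\ell-\lambda_*\ell\|_n\le C\xi$. Therefore $\langle\tilde r,\ell\rangle_n=\langle r^{(0)},(I-\widehat S/\lambda_*)\ell\rangle_n=O(\xi)$.

### D.2 Sign patterns

For $s\in\{\pm1\}^n$, let
$$U(h,s,\epsilon)=\{w:\|w\|\le2,\ \ s_j\,h(w)^Tx_j\ge\epsilon\text{ for all }j\}.$$
Call $(s,s')$ an *$i$-pair* if $s'$ differs from $s$, or from $-s$, in coordinate $i$ only.

**Lemma D.2.** *With probability at least $1-p/2$, for every $i$ there is an $i$-pair for which $U(h,s,3\epsilon)$ and $U(h,s',3\epsilon)$ both have volume at least $v$. Here $\epsilon=c\delta/n^2$ and $v=c\epsilon^d$. If $d=2$, one may instead take $\epsilon=c\delta$ and $v=c\delta$.*

*Proof.* **Sign changes.** By (H1), each column of the matrix $(h(e_1),\dots,h(e_d))$ has conditional covariance at least $cI$ given the others. Its distance from their span is thus below $b_0$ with probability $O(b_0)$. So we may assume that the smallest singular value of this matrix is at least a constant.

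Then, for every unit $x$, the function $w\mapsto|h(w)^Tx|$ is at least $c$ somewhere on the sphere. It is Lipschitz, so its $\mu$-integral is at least $c'$. By (H2), for small $\xi$ the positive and negative parts of $h(w)^Tx$ both have integral at least $c'/4$. Hence there is a constant $b>0$ such that, for every unit $x$,
$$\max_{\|w\|=1}h(w)^Tx\ge2b,\qquad\min_{\|w\|=1}h(w)^Tx\le-2b.\tag{9}$$

**Separating the sign changes.** Fix a deterministic connected finite union $\Gamma$ of great circles that is $(b/M)$-dense in the sphere. It has an $(\epsilon/M)$-net of size $O(1/\epsilon)$.

For $i\ne j$ and fixed $w\in\Gamma$, (H1) and separation show that the pair $(h(w)^Tx_i,h(w)^Tx_j)$ has density at most $C/\delta$. Both entries are at most $5\epsilon$ in absolute value with probability $O(\epsilon^2/\delta)$. A union bound over the net and all pairs gives failure probability $O(n^2\epsilon/\delta)$. Using the Lipschitz bound, we may therefore assume that
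$$\text{at each }w\in\Gamma,\text{ at most one }j\text{ has }|h(w)^Tx_j|\le4\epsilon.\tag{10}$$

Fix $i$. By (9), $h(w)^Tx_i$ takes values at least $b$ and at most $-b$ on $\Gamma$. So $\Gamma$ contains a path along which it goes from $-4\epsilon$ to $4\epsilon$ while staying in $[-4\epsilon,4\epsilon]$. By (10), every other $h(w)^Tx_j$ keeps its sign on this path and exceeds $4\epsilon$ in absolute value. The sign patterns at the endpoints form an $i$-pair. The balls of radius $\epsilon/M$ about the endpoints have margin $3\epsilon$, which proves the general claim.

**The case $d=2$.** Apply the same net argument to the two coordinates of $h$, with a constant threshold. We may then assume $\|h\|\ge c$ on the unit circle. By (9) and the Lipschitz bound, on every circle of radius in $[1,1+c']$ we have $\|h\|\ge c/2$, and each function $h(w)^Tx$ has a zero.

The lines $x_j^\perp$ divide the plane into sectors. Take a sector with sign pattern $s$ and unit bisector $z$. Separation gives $|z^Tx_j|\ge\delta/2$ for all $j$. Choosing $x\perp z$ shows that each of the circles above has a point where $h$ is parallel to $z$. An arc of length $c\delta$ about that point lies in $U(h,s,3\epsilon)\cup U(h,-s,3\epsilon)$. Integrating over the radius, one of these two sets has area at least $c\delta$. Two sectors adjacent along $x_i^\perp$ now give an $i$-pair. ∎

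The field $h$ depends on the neurons, so finding neurons in these sets requires a uniform statement.

**Lemma D.3.** *Outside an event of probability $p/2$, the following holds on (3). Each set $U(h,s,\epsilon)$ with $\operatorname{vol}U(h,s,3\epsilon)\ge v$ contains some $w_k^{(0)}$ with $|a_k^{(0)}|\ge m^{-1/2}$.*

*Proof.* Consider the deterministic family of all fields $h$ arising from vectors $\tilde r$ with $\|\tilde r\|_n\le M$. By Fact A.1, on the ball of radius 2 each is within $\epsilon/2$ of a polynomial map of degree $C\log(1/\epsilon)$. These maps lie in a ball of radius $M+1$ in a normed space of dimension $C\log^d(1/\epsilon)$. So the family has a uniform $\epsilon$-net of size $\exp(C\log^{d+1}(1/\epsilon))$.

For a fixed $h'$ in the net, the sets $U(h',s,2\epsilon)$ are disjoint. At most $C/v$ of them have volume at least $v$. Each of these misses all neurons with $|a_k^{(0)}|\ge m^{-1/2}$ with probability at most $e^{-cvm}$. Under either width condition, with the corresponding $\epsilon$ and $v$, a union bound excludes all such misses. For $h'$ within $\epsilon$ of $h$,
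$$U(h,s,3\epsilon)\subseteq U(h',s,2\epsilon)\subseteq U(h,s,\epsilon),$$
which gives the claim. ∎

### D.3 Proof of Theorem 4.5

For each $i$, select the two neurons supplied by Lemmas D.2 and D.3. The width condition makes $\epsilon m$ larger than any prescribed constant. By (8), a selected neuron with pattern $s$ satisfies
$$|(w_k^{(2)})^Tx_j|\ge m^{7/4}\cdot\frac1{2\sqrt m}\cdot\frac\epsilon2-3\ge m^{1/4}+1\qquad\text{for all }j,$$
and these preactivations have sign pattern $\pm s$. Also $\|a^{(2)}\|\le Cm^{9/4}$ and $\|r^{(2)}\|_n\le Cm^{11/4}$, so $\mathcal L_2\le m^6$.

**A gradient inequality.** Call $\theta$ *saturated* if each selected $w_k$ is within distance 1 of $w_k^{(2)}$. The outputs of these neurons are then within $2e^{-2m^{1/4}}\le1/(4n)$ of their signs.

At a saturated point with residual $r$, let $i$ maximize $|r_i|$, and let $k,k'$ be the neurons selected for $i$. The sum or the difference of their output vectors is entrywise within $1/(2n)$ of $\pm2$ times the $i$-th coordinate vector. Hence
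$$n\big(|\partial_{a_k}\mathcal L|+|\partial_{a_{k'}}\mathcal L|\big)\ge\tfrac32|r_i|,\qquad\text{and so}\qquad\|\nabla\mathcal L\|\ge\|r\|_n/n.$$

**Saturation persists.** Suppose that steps $2,\dots,t-1$ are stable and start at saturated points. Lemma A.2 with $\beta=1/n$ gives the claimed bound on $\mathcal L_t$. It also gives
$$\sum_{j=2}^{t-1}\eta_j\|\nabla_j\|\le Cnm^{11/4},\qquad\sum_{j=2}^{t-1}\eta_j\|r^{(j)}\|_n\le Cn^2m^{11/4}\le m^5.$$
Thus $\|a^{(j)}\|\le m^4$ for $2\le j\le t$. Since $\tanh'(z)\le4e^{-2|z|}$, each selected $w_k$ has moved at most $4m^9e^{-2m^{1/4}}\le1$ from $w_k^{(2)}$. So $\theta^{(t)}$ is saturated, and the induction continues.

**Small steps are stable.** On the set $\|a\|\le2m^4$ we have $|F|\le2m^{9/2}$ and $\|\nabla_\theta F\|,\|\nabla_\theta^2F\|\le3m^4$. So $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|$ are at most $Cm^{17/2}\le m^9$ there. A step of size at most $m^{-9}$ from $\theta^{(t)}$ stays in this set and satisfies (1). ∎

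## E Lower Bound in the DZPS Parametrization

We prove Theorem 5.2. Lemma B.2 does not apply, because $\|a^{(0)}\|$ is of order $\sqrt m$ and $a$ may be frozen. We replace it with a sampling inequality for polynomials. Gradients below are taken in the trained parameters.

Put $\epsilon=e^{-\Lambda}$. Apply Fact A.1 to $\phi''$ and integrate twice. This gives a polynomial $\tilde\phi$ of degree at most $K=\lceil C\Lambda\rceil$ with $\tilde\phi(0)=0$, which is within $\epsilon^3$ of $\phi$ in $C^2[-2\sqrt d,2\sqrt d]$. Let $\rho=1/(6dK^2)$ and $Q'=(1+\rho)Q$. Divide $Q$ into cubes of side $\rho$.

We may assume the following at initialization.

1. $\mathcal L_0\le C$ and $\max_k|a_k|\le C\sqrt\Lambda$.
2. Each cube contains at least $cm\rho^d$ neurons with $|a_k|\ge1$.
3. Every polynomial $q$ of degree at most $K$ satisfies $|m^{-1/2}\sum_ka_kq(w_k)|\le CK^{d/2}\sup_Q|q|$.

Item 1 follows from Markov's inequality and Gaussian tails. Item 2 is a Chernoff bound, using $m\ge\Lambda^C$. For item 3, condition on $W$. The vectors $(q(w_k))_k$ span at most $(K+1)^d$ dimensions, so the projection of $a$ onto their span has norm $O(K^{d/2})$.

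Call $\theta$ *near* if every $(a_k,w_k)$ is within distance $\rho$ of its initial value. Put $\Delta_t=\mathcal L_t-\frac12\|y''\|_n^2+\epsilon$. At a near point,
$$|\langle F-y',y''\rangle_n|\le C\sqrt{m\Lambda}\,\operatorname{err}_N(2\sqrt d)\le\epsilon,$$
because $\Lambda\le cN$. So $\Delta_t\ge0$ whenever $\theta^{(t)}$ is near.

Define $g_t(w)=\langle r^{(t)},\phi(w^T\cdot)\rangle_n$. Then
$$\partial_{a_k}\mathcal L=g_t(w_k)/\sqrt m,\qquad\nabla_{w_k}\mathcal L=a_k\nabla g_t(w_k)/\sqrt m.$$

**Lemma E.1.** *In a stable run, if $\theta^{(t)}$ is near, then*
$$\|g_t\|_{C^2(Q')}\le H_t:=CK^{d+2}\big(\|\nabla_t\|+\epsilon^3\big).$$

*Proof.* Define $q_t$ like $g_t$, with $\tilde\phi$ in place of $\phi$. It has degree at most $K$, vanishes at 0, and is within $C\epsilon^3$ of $g_t$ in $C^2(Q')$.

Let $A=\max_j\sup_{Q'}|\partial_jq_t|$ be attained at $j$ and $w^*$. There is a cube all of whose neurons currently lie within $\ell^\infty$-distance $3\rho$ of $w^*$. By Fact A.1(3), at each of them
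$$|\partial_jq_t|\ge A-3\rho dK^2A=A/2.$$
By item 2, at least $cm\rho^d$ of them still have $|a_k|\ge1/2$. Hence $\|\nabla_t\|\ge c\rho^{d/2}(A/2-C\epsilon^3)$, which gives $A\le CK^d\|\nabla_t\|+C\epsilon^3$. Finally, on $Q'$ we have $|q_t|\le CA$, and the second partial derivatives of $q_t$ are at most $K^2A$. ∎

**Proof of Theorem 5.2.** Let $P_*=\Lambda^{2d+4}$. We show by induction that, as long as $T_\tau\le e^\Lambda$, the iterate $\theta^{(\tau)}$ is near and $P_\tau\le P_*$. This is clear for $\tau=0$. Assume it for all earlier indices.

By (4), $P_\tau\le P_*+C\le2P_*$. Lemma E.1 gives
$$\sum_{t<\tau}\eta_tH_t\le CK^{d+2}(P_\tau+1).\tag{11}$$
Each neuron has therefore moved at most $C\sqrt{\Lambda/m}\,K^{d+2}P_*$. This is at most $\rho$, since $m\ge\Lambda^C$. So $\theta^{(\tau)}$ is near and $\Delta_\tau\ge0$.

It remains to improve the bound on $P_\tau$. For $t<\tau$, convexity of the loss in $F$ gives
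$$\Delta_t-\epsilon\le\langle r^{(t)},F-y'\rangle_n=m^{-1/2}\sum_ka_k^{(t)}g_t(w_k^{(t)})-\int g_t\,d\nu.$$
The integral is at most $H_t$ in absolute value. Expand $(a,w)\mapsto a\,g_t(w)$ about the current position of each neuron. By Taylor's theorem, the first term is at most
$$m^{-1/2}\sum_ka_k^{(0)}g_t(w_k^{(0)})+\langle\nabla_t,\theta^{(t)}-\theta^{(0)}\rangle+C\sqrt{\Lambda/m}\,H_tP_*^2.$$
By items 1 and 3, applied to $g_t-q_t$ and $q_t$ respectively, the first summand is at most $C\sqrt{m\Lambda}\,\epsilon^3+CK^{d/2}H_t$. The last summand is at most $H_t$. Thus
$$\Delta_t\le\langle\nabla_t,\theta^{(t)}-\theta^{(0)}\rangle+CK^{d/2}H_t+2\epsilon.$$
By (4),
$$\sum_{t<\tau}\eta_t\langle\nabla_t,\theta^{(t)}-\theta^{(0)}\rangle=\tfrac12\sum_{t<\tau}\|\theta^{(t+1)}-\theta^{(t)}\|^2-\tfrac12\|\theta^{(\tau)}-\theta^{(0)}\|^2\le C.$$
Together with (11) and $\epsilon T_\tau\le1$, this gives $\sum_{t<\tau}\eta_t\Delta_t\le CK^{3d/2+2}(P_\tau+1)$. Lemma B.1 now yields
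$$P_\tau^2\le C\Lambda^{3d/2+3}(P_\tau+1).$$
Hence $P_\tau\le P_*$ for $\Lambda\ge C$, which completes the induction. All iterates with $T_t\le e^\Lambda$ are near, so they all satisfy $\Delta_t\ge0$. ∎
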